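# Coverage of Debiased Monte-Carlo Confidence Intervals: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for the expected output of a data-driven model must account for the finite data set as well as the finite number of runs. The main theorem of Vahdat and Shashaani (arXiv:2207.13612, Theorem 4) states that their debiased interval attains nominal coverage as the computing budget grows. We show that this statement is false, so it has no proof at full strength: the coverage tends to zero even for a normal mean. We then prove a corrected theorem. It keeps their point estimator, their runs and their budget allocation, changes the half-width, and lets the data size grow at any rate relative to the budget. One telescoping identity supplies the linearization, the input variance and the bias cancellation.

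*Key words:* input uncertainty; iterated bootstrap; subsampling; coverage probability

## 1. Introduction

Output analysis attaches an error bar to a quantity estimated by running a model. When the input distribution is learned from data, the error has two parts: (a) sampling error in the data and (b) Monte Carlo error in the runs. Additional computation reduces only (b).

Let $D_1,\dots,D_n$ be i.i.d. from an unknown $F_0$, with empirical distribution $\hat F$. A run with input distribution $G$ and seed $U$ returns $y(G,U)$, whose mean is $\theta(G)$. The target is $\theta(F_0)$. A subscript $*$ denotes conditioning on the data.

Vahdat and Shashaani (2022), henceforth VS, generate $B\ge2$ blocks (their $B_1$) that are i.i.d. given the data. Block $b$ draws a resample $F_b^*$ from $\hat F$. For each $j\le B_2$ it then draws $F^{**}_{bj}$ from $F_b^*$, and $F^{***}_{bj}$ from $F^{**}_{bj}$. We take every resample to be the empirical distribution of $m\le n$ draws with replacement.

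Each of $R\ge2$ replications runs the model on all resamples of the block, giving outputs $Y_{br}$, $Y^{**}_{brj}$ and $Y^{***}_{brj}$. The seed vectors of the $BR$ replications are i.i.d. and independent of the data and resamples. Runs within one replication may share a seed. The budget is $N=BRB_2$, and the corrected outputs are

$$
Z_{br}=Y_{br}-\hat W_{br},\qquad \hat W_{br}=\frac1{B_2}\sum_{j=1}^{B_2}\big(Y^{***}_{brj}-Y^{**}_{brj}\big).
$$

Write $\bar Y_b,\bar Z_b$ for the block means and $\bar Z$ for the grand mean. The point estimator of VS is

$$
\hat\theta=\bar Z-\hat\beta,\qquad \hat\beta=\frac{1.2}{mn^2}\operatorname{Cov}_*(\bar Z_b,Q_b^2),\qquad Q_b=\sum_{i=1}^n\Big(\frac{N_{bi}}m-\frac1n\Big)^2\in[0,1], \tag{1}
$$

where $N_{bi}$ counts the draws of $D_i$ in $F_b^*$. This is their final formula for $\hat\beta$, with the double sum collected and $\operatorname{Cov}(N_{bi}/m,N_{bj}/m)=-1/(mn^2)$ inserted. The covariance in (1) may be exact or replaced by the sample covariance over blocks.

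Let $S_Y^2$ and $S_Z^2$ be the sample variances of the block means, and let $S_b^2$ be that of $Y_{b1},\dots,Y_{bR}$. Let $P_{YY},P_{WW},P_{YW}$ be the sample variances and covariance of the $BR$ pairs $(Y_{br},\hat W_{br})$. VS define

$$
\hat A=S_Y^2-\frac1{BR}\sum_{b=1}^B S_b^2,\qquad
\hat V=\frac{P_{YY}}R+\frac{P_{WW}}{BR}-\frac{2(R-1)}{BR^2}P_{YW}+\hat A. \tag{2}
$$

Their Theorem 4 asserts, under unspecified regularity conditions, that

$$
\mathcal I=\hat\theta\pm t_\alpha\sqrt{\hat V^+/(BR-1)} \tag{3}
$$

covers $\theta(F_0)$ with probability tending to $1-\alpha$ as $N\to\infty$. Here $t_\alpha$ is the upper $\alpha/2$ point of Student's law with $BR-1$ degrees of freedom. We take the positive part so that (3) is always defined.

### 1.1. Contributions

We do not give a simpler proof of that assertion, because it is false. We prove the following instead.

- For a normal mean and any fixed $n$, the coverage of $\mathcal I$ tends to zero, and no other bias correction restores its validity (Theorem 1).
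- For smooth models, under an explicit budget condition, the interval
$$
\mathcal J=\hat\theta\pm t_\alpha\hat s,\qquad \hat s^2=\frac mn\hat A^++\frac{S_Z^2}{B}, \tag{4}
$$
has coverage tending to $1-\alpha$ as $n\to\infty$ (Theorem 2). It requires no additional runs.
- The allocation of VS meets that condition whenever $n,N\to\infty$. Along all such sequences, the coverage of $\mathcal I$ still tends to zero (Theorem 3).

Section 2 gives the counterexample and Section 3 reviews related work. Section 4 states the corrected theory, Section 5 discusses learning models, and Section 6 concludes. The proofs are in the Appendix.

## 2. Illustration – A Normal Mean

Let $F_0=\mathcal N(\mu,1)$. The simulator fits a unit-variance normal law to its input and returns one draw:

$$
y(G,U)=\int x\,G(dx)+\Phi^{-1}(U),\qquad U\sim\mathrm{Unif}(0,1).
$$

Then $\theta$ is linear, the runs are unbiased, and their variance does not depend on $G$. All three standing assumptions of VS therefore hold, and all moments are finite. The two bias terms that VS seek to estimate are $\beta=\theta(\hat F)-\mu$ and $W_{br}=Y_{br}-y(\hat F,U_{br})$, where $U_{br}$ is the seed of $Y_{br}$.

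**Theorem 1.** *In this model there is a constant $C_\alpha$ such that the following hold for all $n,m,B,R,B_2$.*

*(i) For every $\mu$, $\ \mathbb P_\mu\{\mu\in\mathcal I\}\le C_\alpha\sqrt{n/(BR)}$.*

*(ii) Let $\mathcal I'$ have the same length as $\mathcal I$, and let its center be any function of the data and of independently generated random numbers. Then*
$$
\int_0^1\mathbb P_\mu\{\mu\in\mathcal I'\}^2\,d\mu\le \frac{C_\alpha e^n}{\sqrt{BR}}.
$$

*(iii) $\mathbb E_\mu|\hat W_{br}+\hat\beta-W_{br}-\beta|\ge\sqrt{2/(\pi n)}$. The same holds if $\hat W_{br}$ and $W_{br}$ are averaged over $b$ or $r$.*

Fix $n$ and let $BR\to\infty$, the limit taken in the proof of VS. Part (i) contradicts their Theorem 4. It also excludes a version conditional on almost every data set, since bounded convergence would turn that into the unconditional version. Part (ii) shows that the failure does not depend on how $\hat\beta$ is interpreted. Part (iii) contradicts the $L^1$ consistency claimed in their Theorem 3.

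Their proof applies the central limit theorem to the $BR$ outputs with centering $\theta(F_0)$. But all these outputs contain the same error $\theta(\hat F)-\theta(F_0)$, which averaging does not reduce.

## 3. Background

### 3.1. Stochastic Simulation

Intervals that add an input variance to a simulation variance go back to Cheng and Holland (1997, 2004). The closest work to our positive result is Lam and Qian (2022), to whom the rescaled estimator $(m/n)\hat A$ is due. They prove its relative consistency when $m$, $B$ and $BR^2/m^2$ diverge, and they derive the allocation that VS adapt. They also treat several input distributions and obtain optimal error rates, which we do not attempt. For coverage, a bound on an ordinary sample variance can replace their exact formula for the variance of $\hat A$.

Lam (2022) constructs different intervals for nested simulation from very few resamples. Our passage from a conditional limit to a joint limit is a standard argument, also used in his Proposition 1.

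### 3.2. Statistical Functionals

Iterated bootstrap bias correction is treated by Hall and Martin (1988). Versions with a single innermost resample are studied by Ouysse (2013) and Chang and Hall (2015). Writing such corrections as polynomials in the resampling operator is a known device; see Jiao and Han (2017) and Koltchinskii and Zhilova (2018).

The telescoping path in our proof, and the type of smoothness class, come from Jourdain and Tse (2021). Expansions of the bias in powers of $1/m$ for similar classes appear in Chassagneux et al. (2022). Lemma 1 below is thus of a known kind, and we prove it in full. What we add is the counterexample and the coverage theorem for the estimator (1).

## 4. Proposed Methodology and Standing Assumptions

We first give smoothness a precise meaning. Fix a measurable weight $w\ge1$ on the input space, such as $w=1$ or $w(x)=1+|x|$. Put $M_k(G)=\int w^k\,dG$, and let $\mathcal P$ consist of the distributions for which every $M_k$ is finite. Hölder's inequality gives $M_kM_l\le M_{k+l}$.

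A functional $f$ on $\mathcal P$ belongs to $\mathcal C^d$ if there are constants $C,k$ and measurable kernels $f_0=f,f_1,\dots,f_d$ such that

$$
|f_j(G;x_1,\dots,x_j)|\le CM_k(G)\prod_{i=1}^jw(x_i)^k\qquad(j\le d) \tag{5}
$$

and, along every segment $G_t=(1-t)G+tH$, $0\le t\le1$, in $\mathcal P$,

$$
\frac d{dt}f_j(G_t;x_1,\dots,x_j)=\int f_{j+1}(G_t;x_1,\dots,x_j,z)\,(H-G)(dz)\qquad(j<d). \tag{6}
$$

The $f_j$ are the influence functions of $f$. Bound (5) justifies differentiation under integral signs. By the product rule, sums, products and integration against $G$ preserve the number of available derivatives. For example, if the kernel $a$ has derivative $a_1$, then $\int a(G;x)\,G(dx)$ has derivative $a(G;z)+\int a_1(G;x,z)\,G(dx)$.

Put $v(G)=\operatorname{Var}_{X\sim G}\theta_1(G;X)$. Let $\mathcal F$ be the $\sigma$-field generated by the data and all resamples, and put $\Gamma_b=\operatorname{Var}(Z_{b1}\mid\mathcal F)$. From now on $m,B,R,B_2$ are deterministic and may vary with $n$.

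**Assumption 1.** $F_0\in\mathcal P$, $\theta\in\mathcal C^4$, and $v_0:=v(F_0)>0$.

**Assumption 2.** For some $C,k$ and all $G\in\mathcal P$, $\ \mathbb E\,y(G,U)=\theta(G)$ and $\mathbb E\,y(G,U)^4\le CM_k(G)$.

**Assumption 3.** $\Gamma_1-\gamma_n\to0$ in probability, for constants $\gamma_n$ bounded away from $0$ and $\infty$.

*Remark 1.* With independent seeds and a constant run variance $\sigma_U^2>0$ (VS assume constancy), Assumption 3 holds with $\Gamma_1=\gamma_n=\sigma_U^2(1+2/B_2)$. With one shared seed per replication, it holds if $\operatorname{Var}y(F_0,U)>0$ and $y(G,U)-y(F_0,U)\to0$ in $L^2$ for $G=F_1^*,F_{11}^{**},F_{11}^{***}$. Indeed, $Z_{11}-y(F_0,U)\to0$ in $L^2$ in that case.

Let $G^*$ be the empirical distribution of $m$ independent draws from $G$, and define $Kf(G)=\mathbb Ef(G^*)$. Write $O_G(a)$ for a quantity bounded in absolute value by $C'M_{k'}(G)\,a$, where $C',k'$ depend only on the constants in (5).

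**Lemma 1.** *For all $G\in\mathcal P$ and $m\ge1$:*

*(a) if $f\in\mathcal C^2$, then $\|f(G^*)-f(G)\|_4=O_G(m^{-1/2})$ and $(K-1)f(G)=O_G(m^{-1})$;*

*(b) if $f\in\mathcal C^3$, then $\big\|f(G^*)-f(G)-\int f_1(G;x)\,(G^*-G)(dx)\big\|_2=O_G(m^{-1})$;*

*(c) if $f\in\mathcal C^4$, then $(K-1)^2f(G)=O_G(m^{-2})$.*

### 4.1. Variance Decomposition

The error of $\hat\theta$ will have scale $s_n$, where

$$
s_n^2=\frac{v_0}n+\frac{\gamma_n}{BR}.
$$

The two terms correspond to sources (a) and (b) of Section 1. The two terms of $\hat s^2$ estimate them separately.

**Lemma 2.** *Under Assumptions 1–3, if $n,m,B\to\infty$, then*

$$
m\hat A=v_0+o_p(1)+O_p\Big(\frac m{R\sqrt B}\Big),\qquad
S_Z^2=\frac{\gamma_n+o_p(1)}R+O_p\Big(\frac1m\Big),\qquad
\hat V=O_p\Big(\frac1R+\frac1m\Big).
$$

### 4.2. Bias Estimation

The three resampling levels give $\mathbb E_*Z_{br}=(K+K^2-K^3)\theta(\hat F)$. The correction works because

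$$
K+K^2-K^3=1-(K+1)(K-1)^2. \tag{7}
$$

By Lemma 1(c), it cancels the bias of order $1/m$ that subsampling introduces. Put $e_{br}=Z_{br}-\mathbb E[Z_{br}\mid\mathcal F]$, and let $\bar e$ be the average of these $BR$ simulation errors.

**Lemma 3.** *Under Assumptions 1 and 2,*
$$
\hat\theta=\theta(\hat F)+\bar e+O_p\big(m^{-2}+(mB)^{-1/2}\big).
$$

### 4.3. Debiased Confidence Intervals

It remains to require that the remainders in Lemmas 2 and 3 be negligible.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $n,m,B\to\infty$, and*

$$
\frac1{m^4}+\frac1{mB}+\frac m{nR\sqrt B}=o\Big(\frac1n+\frac1{BR}\Big). \tag{8}
$$

*Then $(\hat\theta-\theta(F_0))/s_n\Rightarrow\mathcal N(0,1)$ and $\hat s/s_n\to1$ in probability. Consequently,*

$$
\mathbb P\{\theta(F_0)\in\mathcal J\}\to1-\alpha .
$$

*If also $R\to\infty$, then $\mathbb P\{\theta(F_0)\in\mathcal I\}\to0$.*

### 4.4. Budget Allocation

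In their Section 4.4, VS recommend

$$
\begin{cases}m\asymp N^{1/3},&N\le n^{3/2},\\ \sqrt n\lesssim m\lesssim N/n,&N>n^{3/2},\end{cases}
\qquad B_2\asymp m^{1/3},\quad R\asymp m^{2/3},\quad B\asymp N/m, \tag{9}
$$

with $m\le n$ as before.

**Theorem 3.** *Suppose Assumptions 1–3 and (9) hold, and $n,N\to\infty$ at arbitrary relative rates. Then the coverage of $\mathcal J$ tends to $1-\alpha$, and that of $\mathcal I$ tends to $0$. If the run variance is a constant $\sigma_U^2>0$, the coverage of $\hat\theta\pm t_\alpha\sqrt{\hat V^+}$ tends to $1$.*

Thus deleting the divisor $BR-1$ from (3) would make the interval conservative, but would not give the stated limit $1-\alpha$.

## 5. Notes on Machine Learning Output Analysis

Suppose a run returns $h(X_1,\dots,X_T)$, where $T$ is fixed, the $X_i$ are i.i.d. from $G$, and $|h|\le C\prod_i w(x_i)^k$. This describes a learner trained on $T-1$ draws and scored on one more. It also describes a finite-horizon inventory simulation. No continuity of $h$ is needed.

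Assumption 2 holds for such a model. By the product rule, both $\theta$ and the run variance $\sigma^2(G)$ lie in every $\mathcal C^d$. Assumption 1 therefore reduces to $F_0\in\mathcal P$ and $v_0>0$, which also forces $\sigma^2(F_0)>0$. With independent seeds and $m\to\infty$, Lemma 1(a) applied to $\sigma^2$ at each sampling level gives Assumption 3 with $\gamma_n=\sigma^2(F_0)(1+2/B_2)$.

Theorem 2 does not cover the out-of-bag Algorithm 1 of VS, whose training size varies with $m$ and whose inner resamples shrink. We also do not treat their control-variate version of $\hat W_{br}$.

## 6. Concluding Remarks

Interval (3) shrinks with the computing budget, whereas the error due to the data does not. Its center is nevertheless sound: identity (7) makes the subsampling bias negligible throughout allocation (9). With the half-width in (4), the same runs give asymptotically exact coverage as the data size and the budget grow. We make no claim of higher-order coverage accuracy, or of exact coverage at fixed $n$.

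## Appendix. Theorem Proofs

Besides the classical and Lyapunov central limit theorems, we use two standard facts.

- **(F1)** Martingale differences satisfy $\|\sum_i\xi_i\|_4^2\le c\sum_i\|\xi_i\|_4^2$ for an absolute constant $c$. This is the square-function inequality of Burkholder (1973) followed by Minkowski's inequality.
- **(F2)** The sample variance $S^2$ of $\ell\ge2$ numbers satisfies $S^2\le(2/\ell)\sum_i(\xi_i-a)^2$ for every $a$. For i.i.d. variables with variance $\sigma^2$ and fourth central moment $\mu_4$,
$$
\operatorname{Var}S^2=\frac1\ell\Big(\mu_4-\frac{\ell-3}{\ell-1}\sigma^4\Big)\le\frac{32}{\ell}\,\mathbb E(\xi_1-a)^4 .
$$

### A.1. Proof of Theorem 1

Each resample mean is a convex combination of the $D_i$, with weights independent of the data. Hence every output $Y$ satisfies $\mathbb E(Y-\mu)^2\le2$, and $\mathbb E\hat W_{br}^2\le8$. By (F2) and $2|P_{YW}|\le P_{YY}+P_{WW}$, the expectation $\mathbb E|\hat V|$ is bounded by an absolute constant. The quantile $t_\alpha$ is bounded over $BR\ge4$, so the length of $\mathcal I$ satisfies

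$$
\mathbb E_\mu|\mathcal I|\le C_\alpha/\sqrt{BR}. \tag{10}
$$

Let $\mathcal G$ be generated by the residuals $D_i-\bar D$, the resampling indices and the seeds. The sample mean $\bar D\sim\mathcal N(\mu,1/n)$ is independent of $\mathcal G$. Every output equals $\bar D$ plus a $\mathcal G$-measurable variable. Differences and covariances are unchanged by a common shift, so $W_{br}$, $\hat W_{br}$, $\hat\beta$, $\hat V$ and $\hat\theta-\bar D$ are $\mathcal G$-measurable.

(i) Given $\mathcal G$, coverage requires $\bar D$ to fall in a fixed interval of length $|\mathcal I|$. The density of $\bar D$ is at most $\sqrt n$. Take expectations and apply (10).

(ii) The likelihood ratio $d\mathbb P_\mu/d\mathbb P_0=\exp(\mu\sum_iD_i-n\mu^2/2)$ has second moment $e^{n\mu^2}$ under $\mathbb P_0$. Cauchy–Schwarz and Fubini give

$$
\int_0^1\mathbb P_\mu\{\mu\in\mathcal I'\}^2\,d\mu\le e^n\int_{\mathbb R}\mathbb P_0\{\mu\in\mathcal I'\}\,d\mu=e^n\,\mathbb E_0|\mathcal I|.
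$$

The last step is the identity of Pratt (1961). Apply (10).

(iii) The error, averaged or not, is a $\mathcal G$-measurable variable minus $\bar D-\mu$. Since $\bar D-\mu$ has median zero, the conditional mean absolute error is at least $\mathbb E|\bar D-\mu|=\sqrt{2/(\pi n)}$. ∎

### A.2. Proof of Lemma 1

Let $X_1,\dots,X_m$ be the draws from $G$. We have $\mathbb EM_k(G^*)=M_k(G)$ and $M_k^p\le M_{kp}$. Thus $M_k(G^*)$ and $w(X_i)^k$ have $L^p$ norm $O_G(1)$ for each fixed $p$, and $K$ preserves bounds of the form $O_G(a)$.

Insert the draws one at a time:

$$
\nu_i=\delta_{X_i}-G,\qquad G_i=G+\frac1m\sum_{l\le i}\nu_l=\Big(1-\frac im\Big)G+\frac1m\sum_{l\le i}\delta_{X_l}.
$$

Then $G_0=G$, $G_m=G^*$, and $G_{i-1}$ is independent of $X_i$. Write $f_j(H)[\nu]=\int f_j(H;\cdot)\,d\nu^{\otimes j}$.

By (6), the $j$th derivative of $t\mapsto f(G_{i-1}+t\nu_i/m)$ is $m^{-j}f_j(G_{i-1}+t\nu_i/m)[\nu_i]$. Every distribution on this segment is at most $G+G^*$ as a measure. By (5), the derivative is therefore bounded on $[0,1]$ by

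$$
Cm^{-j}\big(M_k(G)+M_k(G^*)\big)\big(w(X_i)^k+M_k(G)\big)^j,
$$

which has $L^4$ norm $O_G(m^{-j})$. Apply Taylor's formula on each segment and sum. For $f\in\mathcal C^d$ and $0\le l\le m$, this gives

$$
f(G_l)-f(G)=\sum_{j=1}^{d-1}\frac1{j!\,m^j}\sum_{i=1}^lf_j(G_{i-1})[\nu_i]+\rho,\qquad\|\rho\|_4=O_G(m^{1-d}). \tag{11}
$$

The terms with $j=1$ are martingale differences, because $\nu_i$ has mean zero and is independent of the past.

(a) Take $d=2$. The martingale has mean zero and, by (F1), $L^4$ norm $O_G(m^{-1/2})$. Uniformly in $l$, we obtain

$$
\|f(G_l)-f(G)\|_4=O_G(m^{-1/2}),\qquad \mathbb Ef(G_l)-f(G)=O_G(m^{-1}). \tag{12}
$$

The case $l=m$ is (a).

(b) By (11) with $d=2$ and $l=m$, the quantity to be bounded is

$$
\frac1m\sum_{i=1}^m\big(f_1(G_{i-1})-f_1(G)\big)[\nu_i]+\rho .
$$

For each $x$, the functional $f_1(\cdot\,;x)/w(x)^k$ lies in $\mathcal C^2$ with the same constants $C,k$. By independence and (12), the $i$th summand has second moment at most

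$$
\int\mathbb E\big(f_1(G_{i-1};x)-f_1(G;x)\big)^2\,G(dx)=O_G(m^{-1}).
$$

The summands are martingale differences, so their average has second moment $O_G(m^{-2})$. Together with $\|\rho\|_4=O_G(m^{-1})$, this proves (b).

(c) Taking expectations in (11) with $d=3$ gives

$$
(K-1)f(G)=\frac1{2m^2}\sum_{i=1}^m\mathbb E f_2(G_{i-1})[\nu_i]+O_G(m^{-2}).
$$

Apply the second bound of (12) to $f_2(\cdot\,;x,z)/(w(x)w(z))^k\in\mathcal C^2$. Since $G_{i-1}$ and $\nu_i$ are independent, replacing $G_{i-1}$ by $G$ changes each expectation by $O_G(m^{-1})$. Hence

$$
(K-1)f(G)=\frac{q(G)}m+O_G(m^{-2}),\qquad q(G)=\frac12\iint\big(f_2(G;x,x)-f_2(G;x,z)\big)\,G(dx)\,G(dz).
$$

The kernel $f_2$ has two further derivatives, so $q\in\mathcal C^2$ by the product rule. Apply $K-1$ once more. Part (a) gives $(K-1)q(G)=O_G(m^{-1})$, and the remainder stays $O_G(m^{-2})$. ∎

### A.3. Proof of Lemma 2

Each $G$ among $\hat F,F_b^*,F_{bj}^{**},F_{bj}^{***}$ satisfies $\mathbb EM_k(G)=M_k(F_0)$. An $O_G(a)$ bound evaluated at any of them is therefore $O(a)$ in every $L^p$. Likewise, by Assumption 2, all outputs are bounded in $L^4$, and hence so are $\hat W_{br}$, $Z_{br}$ and $e_{br}$. Put

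$$
\Theta_b=\mathbb E[Z_{br}\mid\mathcal F]=\theta(F_b^*)+\frac1{B_2}\sum_j\big(\theta(F_{bj}^{**})-\theta(F_{bj}^{***})\big).
$$

Apply Lemma 1(a) conditionally on $\hat F$, and again conditionally on each $F^{**}_{bj}$. This gives

$$
\|\theta(F_b^*)-\theta(\hat F)\|_4+\|\Theta_b-\theta(\hat F)\|_4=O(m^{-1/2}). \tag{13}
$$

Given $\mathcal F$, both $\bar Y_b-\theta(F_b^*)$ and $\bar Z_b-\Theta_b$ are averages of $R$ independent centered variables. By (F1), their $L^4$ norms are $O(R^{-1/2})$. Now apply (F2) conditionally on the data, with $a=\theta(\hat F)$:

$$
\|S_Y^2-\mathbb E_*S_Y^2\|_2+\|S_Z^2-\mathbb E_*S_Z^2\|_2=O\Big(\frac{1/m+1/R}{\sqrt B}\Big). \tag{14}
$$

The $S_b^2$ are i.i.d. given the data and bounded in $L^2$ by (F2). Thus

$$
\frac1B\sum_bS_b^2=\mathbb E_*S_1^2+O_p(B^{-1/2}). \tag{15}
$$

*The estimator $\hat A$.* The law of total variance gives $\mathbb E_*S_Y^2=\operatorname{Var}_*\theta(F_1^*)+\mathbb E_*S_1^2/R$. With (14) and (15), this yields

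$$
m\hat A=m\operatorname{Var}_*\theta(F_1^*)+O_p\Big(\frac{1+m/R}{\sqrt B}\Big).
$$

Lemma 1(b) at $G=\hat F$ and the triangle inequality for standard deviations give

$$
\sqrt{m\operatorname{Var}_*\theta(F_1^*)}=\sqrt{v(\hat F)}+O_p(m^{-1/2}).
$$

Finally, $v\in\mathcal C^2$ by the product rule. Lemma 1(a), with $G=F_0$ and sample size $n$, gives $v(\hat F)\to v_0$ in probability. This proves the first claim.

*The estimator $S_Z^2$.* Since $\|\Gamma_1\|_2\le\|e_{11}\|_4^2=O(1)$, Assumption 3 and uniform integrability give

$$
\mathbb E|\Gamma_1-\gamma_n|\to0. \tag{16}
$$

Also $\mathbb E_*S_Z^2=\operatorname{Var}_*\Theta_1+\mathbb E_*\Gamma_1/R$. The second claim follows from (13), (14) and (16).

*The estimator $\hat V$.* By (F2), $P_{YY}$, $P_{WW}$ and $P_{YW}$ are $O_p(1)$. Substituting these bounds and the first claim into (2) gives the third claim. ∎

### A.4. Proof of Lemma 3

Write $\hat\theta=\bar\Theta+\bar e-\hat\beta$, where $\bar\Theta=B^{-1}\sum_b\Theta_b$. By (7) and Lemma 1(c),

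$$
\mathbb E_*\bar\Theta-\theta(\hat F)=-(K+1)(K-1)^2\theta(\hat F)=O_p(m^{-2}).
$$

The $\Theta_b$ are i.i.d. given the data. Bound (13), which used only Assumptions 1 and 2, therefore gives $\bar\Theta-\mathbb E_*\bar\Theta=O_p((mB)^{-1/2})$. Since $0\le Q_b\le1$ and $\bar Z_b$ is bounded in $L^2$, Cauchy–Schwarz gives $\hat\beta=O_p(1/(mn^2))=O_p(m^{-2})$. ∎

### A.5. Proof of Theorem 2

Note that $s_n^2\asymp1/n+1/(BR)$. Put $L=\int\theta_1(F_0;x)\,(\hat F-F_0)(dx)$. Lemma 1(b), with $G=F_0$ and sample size $n$, gives $\theta(\hat F)-\theta(F_0)=L+O_p(1/n)$. Lemma 3 and (8) then give

$$
\hat\theta-\theta(F_0)=L+\bar e+o_p(s_n). \tag{17}
$$

By the classical central limit theorem, $\xi_n=\sqrt{n/v_0}\,L\Rightarrow\mathcal N(0,1)$.

Put $\eta_n=\sqrt{BR/\gamma_n}\,\bar e$. Given $\mathcal F$, this is a sum of $BR$ independent centered terms. Their conditional variances sum to $\sum_b\Gamma_b/(B\gamma_n)$, which tends to $1$ in probability by (16). Their conditional fourth moments sum to $O_p(1/(BR))$. Every subsequence has a further subsequence along which these two sums tend almost surely to $1$ and $0$. Lyapunov's theorem therefore gives $\mathbb E[e^{iu\eta_n}\mid\mathcal F]\to e^{-u^2/2}$ in probability, and hence in $L^1$.

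Since $\xi_n$ is $\mathcal F$-measurable,

$$
\mathbb Ee^{it\xi_n+iu\eta_n}=e^{-u^2/2}\,\mathbb Ee^{it\xi_n}+o(1)\to e^{-(t^2+u^2)/2}.
$$

Now $(L+\bar e)/s_n=a_n\xi_n+b_n\eta_n$ for constants satisfying $a_n^2+b_n^2=1$. Along any subsequence on which $(a_n,b_n)$ converges, the limit law is $\mathcal N(0,1)$. Compactness of the circle and (17) prove asymptotic normality.

Taking the positive part can only move $m\hat A$ closer to $v_0$. Lemma 2 and (8) thus give

$$
\hat s^2-s_n^2=o_p\Big(\frac1n+\frac1{BR}\Big)+O_p\Big(\frac m{nR\sqrt B}+\frac1{mB}\Big)=o_p(s_n^2).
$$

As $t_\alpha$ tends to the upper $\alpha/2$ normal point, Slutsky's theorem gives the coverage of $\mathcal J$.

If $R\to\infty$, Lemma 2 gives $\hat V=o_p(1)$. The half-width of $\mathcal I$ is then $o_p((BR)^{-1/2})=o_p(s_n)$. The normal limit has no atom at zero, so the coverage of $\mathcal I$ tends to zero. ∎

### A.6. Proof of Theorem 3

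In the first case of (9), $B\asymp m^2$. In the second, $B\gtrsim n\ge m$. Thus $B\gtrsim m$ in both cases, and $m,R,B\to\infty$. We check the three terms of (8).

- In the first case $BR\asymp m^{8/3}=o(m^4)$, and in the second $n\lesssim m^2=o(m^4)$. This handles $m^{-4}$.
- Since $R=o(m)$, we have $1/(mB)=o(1/(BR))$.
- Since $m/(R\sqrt B)\lesssim m^{-1/6}$, the last term is $o(1/n)$.

Theorem 2 now gives the first two assertions.

For the last assertion, (2) and Lemma 2 give

$$
R\hat V=P_{YY}+O_p(R/m+B^{-1/2})=P_{YY}+o_p(1).
$$

The total sum of squares is at least the within-block sum, so $P_{YY}\ge\frac1{2B}\sum_bS_b^2$. By (15), this lower bound tends to $\sigma_U^2/2$ in probability. On the other hand, $Rs_n^2=O(R/n+1/B)\to0$. Hence $\hat V/s_n^2\to\infty$ in probability. Since $\hat\theta-\theta(F_0)=O_p(s_n)$, the coverage tends to $1$. ∎
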